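# Non-Elementary Slowdown of Gradient Descent via Degenerate Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many nonconvex learning problems have no spurious local minima, and randomly initialized gradient descent solves a large class of them in the limit. Much less is known about how long this can take. Existing lower bounds are exponential in the dimension, and no general upper bound is available once saddles may be degenerate. We determine the worst case for quartic objectives whose non-strict saddles have a single flat direction. We construct a rank-one matrix sensing problem in dimension $d$ without spurious local minima, on which gradient descent reaches the optimal value almost surely, but needs a tower of $2^{\Omega(d)}$ exponentials of iterations to attain inverse polynomial accuracy. Conversely, a tower of height $2^{O(d)}$ suffices throughout this class. The height drops to an absolute constant if all saddles are strict, or if the iterates are occasionally perturbed.

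**Keywords:** gradient descent, degenerate saddle points, random initialization, matrix sensing, iteration complexity

## 1 Introduction

A common explanation for the success of gradient descent (GD) on nonconvex problems is that every local minimizer is global. This property has been established for orthogonal tensor decomposition [8], matrix sensing [3] and deep linear networks [13]. If moreover every saddle is *strict*, meaning that its Hessian has a negative eigenvalue, then randomly initialized GD avoids the saddles almost surely [15, 17].

This guarantee comes without a rate. Du et al. [5] showed that passing a chain of strict saddles can take time exponential in the dimension, whereas a perturbed version of GD needs only polynomial time [12]. Exponential lower bounds are also known for Nesterov's Chebyshev–Rosenbrock quartic [11] and for scalar deep linear networks [20].

Saddles in learning problems need not be strict [2, 13]. Recent work computes escape times from a degenerate saddle of a deep network [18], and points to degenerate saddles as a reason why landscapes without bad minima can still be hard [7]. An arbitrary smooth function can be made as flat as one likes, so a worst-case theory has to fix a class of objectives with a finite description. Quartic polynomials are the first nontrivial such class, and they include the squared losses of matrix factorization. This leaves a basic question open:

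*If randomly initialized GD minimizes a quartic almost surely, how long can it take?*

A quartic can be minimized in exponential time by algebraic methods [19]. One might therefore expect an exponential answer, or at worst a doubly exponential one.

### 1.1 Our contribution and related work

We show that no fixed number of exponentials suffices. For quartics whose non-strict saddles have one flat direction, we show that the answer is a tower of exponentials of height $2^{\Theta(d)}$. In short,

> *each degenerate saddle can exponentiate the running time once, and exponentially many saddles can do so in succession.*

To our knowledge, this is the first non-elementary lower bound for GD on a polynomial objective, and the first general upper bound for this class.

The mechanism is visible in the planar gradient flow
$$\dot u=u^3,\qquad \dot s=-s .$$
Starting from $u=\delta$, the flow needs time about $1/(2\delta^2)$ to escape. Meanwhile $s$ shrinks by a factor of about $e^{-1/(2\delta^2)}$. If $s$ is the escape direction of the next saddle, that saddle sees an exponentially smaller initialization. The work lies in arranging exponentially many such saddles in one quartic, exactly degenerate and exactly connected, without creating a spurious minimizer.

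Several ingredients have precedents.

- Accumulating contraction along a chain of saddles is the idea of [5], where each saddle multiplies the time by a constant.
- Exponentially flat transition maps are classical in the study of planar limit cycles [10].
- Symmetry is a standard way to enforce connections between saddles [9].
- Our counter is in the spirit of the Klee–Minty cube [14], and our degree reduction uses a correction term like Fletcher's exact penalty [6].
- The upper bound uses the coupling of two trajectories from [12] and a Łojasiewicz length estimate as in [1].

### 1.2 Formulation

Let $f:\mathbb R^d\to\mathbb R$ be a quartic polynomial with compact sublevel sets. We study
$$x_{k+1}=x_k-\eta\nabla f(x_k),\qquad x_0\ \text{uniform in }B(0,\alpha),\quad 0<\alpha\le1. \tag{1.1}$$
We call $\eta k$ the **time** of the $k$-th iterate. Put $\Omega=\{f\le\max_{B(0,1)}f\}$, and let $L\ge1$ bound $\|\nabla^2f\|$ on the convex hull of $\Omega$. A step size is **admissible** if $0<\eta\le 1/(2L)$.

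A critical point $p$ is a **simple degenerate saddle** if, in smooth local coordinates $(u,s)\in\mathbb R\times\mathbb R^{d-1}$ centered at $p$,
$$f=f(p)-u^{2j}+\|s\|^2\qquad\text{for some integer } j\ge2. \tag{1.2}$$
We call $f$ **benign** if each critical point is a global minimizer, a strict saddle or a simple degenerate saddle. A benign function has no spurious local minimizers.

### 1.3 Notation and outline

Norms are Euclidean or operator norms, and $B(p,r)$ is a closed ball. We write $\exp^{(m)}$ for the $m$-fold iterated exponential and identify $\mathbb C$ with $\mathbb R^2$. A critical point is *second-order* if its Hessian is positive semidefinite. The number $\Lambda\ge1$ bounds $|f|$ and the derivatives of $f$ up to order three within distance one of the convex hull of $\Omega$. We always take $L\le\Lambda$.

Section 2 states the results and Section 3 proves them. Section 4 lists remaining questions. Three auxiliary proofs are deferred to Appendix A.

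## 2 Main Results

For comparison, we first recall the exponential lower bound.

**Theorem 2.1** (Du et al. [5]). *There is a function on $\mathbb R^d$, with size and smoothness constants polynomial in $d$, on which GD started uniformly in $[-1,1]^d$ almost surely stays at distance $\Omega(1)$ from all local minimizers for $e^{\Omega(d)}$ iterations. This holds for every step size up to the inverse smoothness constant.*

Our main result replaces the exponential by a tower of exponential height.

**Theorem 2.2** (Lower bound). *There is an absolute constant $C_0$ with the following property. For every $n\ge5$ there are $d\le C_0n$ and a strongly convex quadratic function $\mathcal L$ on symmetric $d\times d$ matrices, with condition number at most $n^{C_0}$, such that*
$$f(x)=\mathcal L(xx^\top)$$
*is benign, has rational coefficients of at most $n^{C_0}$ bits, and satisfies $f(0)=1$ and $\min f=0$. For every admissible $\eta$ and every $\alpha\le2^{-n^{C_0}}$, the iterates (1.1) satisfy the following.*

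1. *Almost surely, $f(x_k)\to0$.*
2. *With probability at least $1-2\sqrt{d\alpha}$,*
$$f(x_k)\ge n^{-C_0}\qquad\text{whenever}\qquad \eta k\le\exp^{(m)}(\alpha^{-1/2}),\quad m=\lfloor 2^{n/2-1}\rfloor .$$

*Proof.* See Section 3.4. ∎

Our second result shows that one exponential per degenerate saddle is the most that can be lost.

**Theorem 2.3** (Upper bound). *Let $f$ be a benign quartic on $\mathbb R^d$ with rational coefficients of at most $\ell$ bits and with $N$ simple degenerate saddles. Then $N\le5^d$. Let $\eta$ be admissible, let $\varepsilon,\delta\in(0,1)$, and put*
$$S=d+\ell+1/\alpha+1/\varepsilon+1/\delta .$$
*With probability at least $1-\delta$,*
$$f(x_k)\le\min f+\varepsilon\qquad\text{whenever}\qquad \eta k\ge\exp^{(N+C_1)}(S),$$
*where $C_1$ is an absolute constant.*

*Proof.* See Section 3.5. ∎

We add some comments on the two theorems.

- **The worst case.** Consider benign quartics in at most $d$ variables, with polynomial bit size, inverse polynomial accuracy and $\alpha=2^{-\mathrm{poly}(d)}$. Their worst-case median time is a tower of height $2^{\Theta(d)}$. If all saddles are strict, then $N=0$ and the height is bounded. Degeneracy is therefore necessary for a non-elementary bound.

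- **Scale of the initialization.** GD on $\alpha^{-2}f(\alpha x)$, started in the unit ball with the same step size, is a rescaled copy of (1.1). Thus the lower bound also holds from unit-scale initialization, still with polynomial bit size.

- **Matrix sensing.** Up to a constant, $\mathcal L(X)=\|\mathcal A(X)-b\|^2$ for an injective linear map $\mathcal A$. We do not claim that $b$ is the image of a rank-one matrix, or that $\mathcal A$ has a small restricted isometry constant.

- **Assumption on the saddles.** Suppose a second-order critical point of a polynomial has a one-dimensional Hessian kernel. By the splitting lemma it is a local minimizer, has the form (1.2), or has the form $u^{2j+1}+\|s\|^2$, which is attracting from one side. So (1.2) is the only type with one flat direction that GD can be expected to avoid.

Perturbations remove the tower. The exponential separation in [5] between GD and perturbed GD thus becomes non-elementary on benign quartics.

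**Theorem 2.4** (Perturbed GD). *In the setting of Theorem 2.3 there are $T,1/\varrho\le\exp^{(C_1)}(S)$ with the following property. Run GD in rounds of duration $T$, and add an independent uniform vector from $B(0,\varrho)$ between rounds. Then with probability at least $1-\delta$, some iterate before time $\exp^{(C_1)}(S)$ satisfies $f\le\min f+\varepsilon$.*

*Proof.* See Section 3.5. ∎

## 3 Proofs

The argument has four parts.

1. We build a trigonometric polynomial with an exponentially long chain of degenerate saddles (Lemma 3.2).
2. We turn it into a matrix sensing loss, keeping its symmetries and its second-order critical points (Lemmas 3.3 and 3.4).
3. We show that GD enters the chain and approaches each saddle exponentially more closely than the previous one (Lemmas 3.5 and 3.6).
4. For the upper bounds, we estimate the volume of the points that linger near a saddle (Lemma 3.8) and show that no saddle is visited twice (Lemma 3.9).

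### 3.1 Basic properties

**Lemma 3.1** (One step). *Let $\eta$ be admissible, let $\Psi(x)=x-\eta\nabla f(x)$, and let $x,x'\in\Omega$.*

1. *For $0\le t\le\eta$ we have $f(x-t\nabla f(x))\le f(x)-\frac t2\|\nabla f(x)\|^2$.*
2. *We have $(1-\eta L)\|x-x'\|\le\|\Psi(x)-\Psi(x')\|\le(1+\eta L)\|x-x'\|$.*
3. *If $x_0\in\Omega$ has density at most $M$, then $x_k$ has density at most $Me^{2dL\eta k}$.*

*Proof.* See Appendix A. ∎

By part 1, the polygonal path through the iterates never leaves a connected component of a sublevel set. By part 2, one step multiplies the gradient norm by at most $3/2$. The same holds for the distance to any critical point in $\Omega$.

### 3.2 A counter on the torus

In Sections 3.2–3.4, the letters $C$ and $c$ denote positive quantities with $C,1/c\le2^{\mathrm{poly}(n)}$. They may change from line to line, and they do not depend on $\alpha$ or $\eta$.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$ put $\xi_i=\cos\theta_i$, with $\xi_{-1}=\xi_0=1$. Define the parity checks
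$$\chi_i=\xi_{i-2}\xi_{i-1}\xi_i,\qquad 1\le i\le n.$$
A **vertex** is a point $v\in\{0,\pi\}^n$. Check $i$ is **violated** at $v$ if $\chi_i=-1$. Only $v=0$ has no violated check. For $v\ne0$, the **active index** is the largest $i$ whose check is violated. The **successor** $v^+$ is obtained by flipping that coordinate.

Flipping the active coordinate $i$ repairs check $i$ and violates checks $i+1$ and $i+2$, where these exist. Earlier checks are unaffected. Hence the number $N_i$ of flips until all checks from $i$ on are satisfied obeys
$$N_i=1+N_{i+1}+N_{i+2},\qquad N_{n+1}=N_{n+2}=0 .$$
In particular $N_i\ge2^{(n-i)/2}$. Let $v_0$ be the vertex at which exactly checks 1 and 2 are violated, and set $v_{j+1}=v_j^+$. Then
$$\text{check 1 is violated at } v_0,\dots,v_m,\qquad m=\lfloor2^{n/2-1}\rfloor. \tag{3.1}$$

We now construct a function that permits exactly these flips. Let $W_i=4^{-i}$ for $i\le n$, and omit below every term containing $W_i$ with $i>n$. Define
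$$a_i=\xi_{i-2}\xi_{i+1},\qquad b_i=\xi_{i-2}\xi_{i-1}\xi_{i+1}\xi_{i+2},\qquad D_i=W_i+W_{i+1}a_i+W_{i+2}b_i,$$
$$\kappa_i=W_{i+1}(1+a_i)+W_{i+2}(1+b_i)+\sum_{j\ge i+3}W_j(1-\chi_j),$$
and
$$F(\theta)=\sum_{i=1}^nW_i(1-\chi_i)+\frac12\sum_{i=1}^n(D_i+\kappa_i)(1-\xi_i^2). \tag{3.2}$$
Both $D_i$ and $\kappa_i$ are affine in each $\xi_j$ and independent of $\xi_i$. Moreover $D_i\ge W_i/2$ and $\kappa_i\ge0$, so $F\ge0$. At vertices $F\le2/3$, and $F\ge1/2$ at those where check 1 is violated.

**Lemma 3.2** (Counter). *The second-order critical points of $F$ are exactly the vertices. At a vertex the Hessian is diagonal. Its diagonal entry at the active index is zero, and all other diagonal entries are at least $4^{-n}$. If $v$ has active index $i$, then on the circle through $v$ along which only $\theta_i$ varies,*
$$F=F(v)-\tfrac12D_i(1+\cos\phi)^2. \tag{3.3}$$
*Here $\phi$ is the angle measured from $v^+$, so that $v$ corresponds to $\phi=\pi$.*

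*Proof.* At a critical point with $\sin\theta_i\ne0$ we have $\partial F/\partial\xi_i=0$. Therefore
$$\partial_{\theta_i}^2F=-\sin^2\theta_i\,(D_i+\kappa_i)<0,$$
and the point is not second-order. Since $F$ is even in each $\theta_i$, every vertex is critical and has a diagonal Hessian.

Fix a vertex and any index $i$, and vary $\theta_i$ alone. Then $\chi_{i+1}=a_i\chi_i$, $\chi_{i+2}=b_i\chi_i$ and $\xi_i^2=\chi_i^2$. Writing $\chi_i=\cos\phi$ gives
$$F=\text{const}-D_i\cos\phi+\tfrac12(D_i+\kappa_i)\sin^2\phi .$$
If check $i$ is satisfied, the vertex is at $\phi=0$, and the second derivative is $2D_i+\kappa_i\ge4^{-n}$.

If check $i$ is violated, the vertex is at $\phi=\pi$, and the second derivative is $\kappa_i$. In this case $a_i=-\chi_{i+1}$ and $b_i=-\chi_{i+2}$, so
$$\kappa_i=\sum_{j>i}W_j(1-\chi_j).$$
This vanishes if $i$ is active and is at least $4^{-n}$ otherwise. Setting $\kappa_i=0$ yields (3.3). ∎

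### 3.3 Reduction to matrix sensing

We lower the degree by introducing variables for the Fourier modes of $F$. A plain penalty would move the critical points slightly and destroy their degeneracy, so we add a correction that keeps them in place. In this subsection, $O(\cdot)$ hides factors that are polynomial in $n$ and independent of the penalty parameter $K$.

**Variables.** Let $\mathcal B$ be the set of $\beta\in\{-2,\dots,2\}^n$ supported on five consecutive indices. Take a complex variable $w_{e_i}$ for each $i$, and a complex variable $w_\beta$ for each $\beta\in\mathcal B$ with $\|\beta\|_1\ge2$. There are at most $5^5n$ variables. We also write $w_0=1$ and $w_{-e_i}=\overline{w_{e_i}}$.

For $\|\beta\|_1\ge2$, let $i$ be the last index in the support of $\beta$, and set
$$\beta''=\operatorname{sign}(\beta_i)e_i,\qquad \beta'=\beta-\beta'',\qquad E_\beta=w_\beta-w_{\beta'}w_{\beta''}.$$
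Write $\omega\preceq\beta$ if $\|\omega\|_1\ge2$ and $\omega$ arises from $\beta$ by applying $\beta\mapsto\beta'$ zero or more times.

**Penalties.** Define
$$P_0=\sum_{\text{variables}}(|w_\beta|^2-1)^2,\qquad P_1=\sum_{\|\beta\|_1\ge2}|E_\beta|^2 .$$
Both vanish on the torus $w(\theta)=(e^{\mathrm i\beta\cdot\theta})_\beta$. Near this torus we use the coordinates $(\theta,h)$ given by
$$w_\beta=e^{\mathrm i\beta\cdot\theta+h_\beta},\qquad \|h\|\le1,$$
where $h_{e_i}=h_{-e_i}$ is real and the other $h_\beta$ are complex. Then $P_0$ and $P_1$ depend only on $h$. Telescoping gives
$$h_\beta=\sum_{\omega\preceq\beta}(h_\omega-h_{\omega'}-h_{\omega''})+\sum_i|\beta_i|h_{e_i}. \tag{3.4}$$

**Correction.** By (3.4), the cubic polynomials
$$\nu_\beta=\sum_{\omega\preceq\beta}w_{\beta-\omega}E_\omega+\frac{w_\beta}2\sum_i|\beta_i|\,(|w_{e_i}|^2-1)$$
satisfy $\nu=w-w(\theta)+O(\|h\|^2)$.

The factors $1-\chi_i$, $D_i+\kappa_i$ and $1-\xi_i^2$ in (3.2) have all their frequencies in $\mathcal B$. In the Fourier expansion of each factor, replace $e^{\mathrm i\beta\cdot\theta}$ by $\operatorname{Re}w_\beta$. This turns (3.2) into a quadratic polynomial $Q$ with $Q(w(\theta))=F(\theta)$. The quartic $P_2=Q-\langle\nabla Q,\nu\rangle$ then satisfies
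$$P_2=F(\theta)+\mathcal R(\theta,h),\qquad \mathcal R(\theta,0)=0,\quad\nabla_h\mathcal R(\theta,0)=0, \tag{3.5}$$
and the derivatives of $\mathcal R$ up to order three are $O(1)$. For a large integer $K$, set
$$G=P_0+K^{-1}P_1+K^{-2}P_2 .$$

**Symmetry.** Let $J_j$ be the orthogonal involution that reverses the sign of $\beta_j$ in every index. It conjugates $w_{e_j}$ and permutes the other variables. The polynomials $P_0$, $P_1$ and $Q$ are invariant under $J_j$, and $\nu$ is equivariant. Hence $G$ is invariant.

**Lemma 3.3** (Lifting). *There is $\rho\ge1/\mathrm{poly}(n)$ such that the following holds for every sufficiently large $K=\mathrm{poly}(n)$.*

1. *For $\|h\|\le\rho$,*
$$K^2G\ge F(\theta)+3\|h\|^2/\rho^2,\qquad \|\nabla G\|\ge c\,(\|h\|+\|\nabla F(\theta)\|).$$
2. *The second-order critical points of $G$ are exactly the points $w(v)$ with $v$ a vertex. In the coordinates $(\theta,h)$, the Hessian there is $K^{-2}\nabla^2F(v)\oplus H$ with $H\succeq cI$.*

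*Proof.* Write
$$K^2G=F+\mathcal R+(K^2-K)P_0+K(P_0+P_1).$$
Since $P_0=\sum(e^{2\operatorname{Re}h_\beta}-1)^2$, we have $\langle h,\nabla_hP_0\rangle\ge0$. By (3.4), the Hessian of $P_0+P_1$ at $h=0$ is at least $I/\mathrm{poly}(n)$. So there is $\rho\ge1/\mathrm{poly}(n)$ such that
$$\langle h,\nabla_h(P_0+P_1)\rangle\ge\|h\|^2/\mathrm{poly}(n)\qquad\text{for }\|h\|\le\rho .$$
By (3.5), $\langle h,\nabla_h\mathcal R\rangle=O(\|h\|^2)$. For large $K$ we obtain
$$K^2\langle h,\nabla_hG\rangle\ge6\|h\|^2/\rho^2 .$$
Integration along rays gives the first inequality. The second follows because also $K^2\nabla_\theta G=\nabla F+O(\|h\|^2)$. Together with (3.5) and Lemma 3.2, this proves part 2 inside the tube $\|h\|\le\rho$.

It remains to show that every second-order critical point $w$ lies in the tube. First,
$$0=\langle w,\nabla G\rangle=4\sum(|w_\beta|^4-|w_\beta|^2)+O\big((1+\|w\|^4)/K\big),$$
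so $\|w\|=O(1)$. The gradient condition then gives $(|w_\beta|^2-1)w_\beta=O(1/K)$. The Hessian of $(|w_\beta|^2-1)^2$ at zero is $-4I$, so the second-order condition excludes $w_\beta=O(1/K)$. Hence $|w_\beta|=1+O(1/K)$ for all $\beta$.

Next fix $\omega$ with $\|\omega\|_1\ge2$, and rotate all $w_\beta$ with $\omega\preceq\beta$ by a common phase. The only term of $P_0$ or $P_1$ that changes is
$$|E_\omega|^2=\text{const}-2|w_\omega w_{\omega'}w_{\omega''}|\cos\psi_\omega,\qquad \psi_\omega=\arg\frac{w_\omega}{w_{\omega'}w_{\omega''}} .$$
Along this rotation, the first derivative of $G$ is zero and the second is nonnegative. Thus $\sin\psi_\omega=O(1/K)$ and $\cos\psi_\omega\ge-O(1/K)$, which forces $\psi_\omega=O(1/K)$. By (3.4), $\|h\|=O(1/K)<\rho$. ∎

Finally we homogenize. Let $w^0=w(v_0)$. For $x=(\tau,y)$, with $\tau\in\mathbb R$ and $y$ in the space of the variables $w$, define the even quartic polynomial
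$$f(\tau,y)=(\tau^2-1)^2+\tau^4\,G(w^0+y/\tau). \tag{3.6}$$
It has at most $2\cdot5^5n+1$ real variables, its coefficients are rational with $\mathrm{poly}(n)$ bits, and $f(0)=1$. For each vertex $v$, put
$$p_v=\tau_v\,(1,\ w(v)-w^0),\qquad \tau_v=(1+K^{-2}F(v))^{-1/2}.$$

**Lemma 3.4** (Landscape). *For a sufficiently large $K=\mathrm{poly}(n)$, the function $f$ is benign and has the form $\mathcal L(xx^\top)$ required in Theorem 2.2. Its second-order critical points are the points $\pm p_v$, and*
$$f(p_v)=\frac{F(v)}{K^2+F(v)}. \tag{3.7}$$
*For every $v\ne0$ there is a linear subspace $V\ni p_v,p_{v^+}$ with $\nabla f(V)\subset V$ and the following properties.*

1. *We have $\nabla^2f(p_v)\succeq cI$ on $V^\perp$.*
2. *On the connected component $\mathcal T$ of $p_v$ in $V\cap\{f\le K^{-2}\}$,*
$$\|\nabla f(z)\|\ge c\,\|z-p_v\|^3\|z-p_{v^+}\|,\qquad f(z)-f(p_{v^+})\ge c\,\|z-p_{v^+}\|^2. \tag{3.8}$$

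*Proof.* *Matrix form.* We have $f=f_4-2\tau^2+1$ with $f_4$ homogeneous of degree four. In the linear coordinates $\tilde x=(\tau,\tilde w)$, where $\tilde w=\tau w^0+y$,
$$f_4=\tau^4+\sum(|\tilde w_\beta|^2-\tau^2)^2+\big(\text{a quartic form with coefficients }O(1/K)\big).$$
The first two terms are a positive definite quadratic form in the numbers $\tau^2$ and $|\tilde w_\beta|^2$, with least eigenvalue at least $1/\mathrm{poly}(n)$. They can therefore be written as $\lambda\|\tilde x\|^4$ plus a sum of squares of quadratic forms, with $\lambda\ge1/\mathrm{poly}(n)$.

Since $\|\tilde x\|^4=\|\tilde x\tilde x^\top\|_F^2$, for large $K$ the form $f_4$ is a positive definite quadratic form in $\tilde x\tilde x^\top$ with polynomial condition number. The change of coordinates also has polynomial condition number. This gives $\mathcal L$. It also shows that sublevel sets are compact and that we may take $\Lambda\le\mathrm{poly}(n)$.

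*Critical points.* We have $\langle x,\nabla f\rangle=4f_4-4\tau^2$. So the only critical point with $\tau=0$ is the origin, which is a strict saddle. For $\tau>0$, put $w=w^0+y/\tau$. Then
$$f=\frac{G(w)}{1+G(w)}+\sigma^2,\qquad \sigma=\sqrt{1+G(w)}\,\Big(\tau^2-\frac1{1+G(w)}\Big), \tag{3.9}$$
where $1+G>0$ because $f_4$ is positive definite. The pair $(w,\sigma)$ is a coordinate system on $\{\tau>0\}$. Lemma 3.3 and evenness now identify the second-order critical points and give (3.7). In particular, $\min f=0$.

On the region $\{1/2\le\tau\le2,\ \|h\|\le\rho\}$ we use the coordinates $(\theta,h,\sigma)$. Their Jacobian and its inverse are bounded by $C$, and $x$ is a $C$-Lipschitz function of them.

Let $v\ne0$ have active index $i$. Consider the circle through $p_v$ on which only $\theta_i$ varies. Along it, the partial derivatives of $f$ in all other coordinates vanish. At $p_v$, the Hessian in those other coordinates is at least $cI$. By the Morse lemma with a parameter and (3.3), $p_v$ has the form (1.2) with $j=2$. Hence $f$ is benign.

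*The subspace.* Each $J_j$ fixes $w^0$, so $f(\tau,J_jy)=f(\tau,y)$. Let
$$V=\{(\tau,y):J_jy=y\ \text{ for all } j\ne i\}.$$
By symmetry, $\nabla f(V)\subset V$. The circle above lies in $V$, and its tangent at $p_v$ spans the kernel of the Hessian. The nonzero eigenvalues are at least $c$, which proves part 1.

By (3.9) and Lemma 3.3, $f>K^{-2}$ when $\|h\|=\rho$. By (3.6), the same holds inside the tube when $\tau\in\{1/2,2\}$. So $\mathcal T$ stays in the coordinate region. On $V$ the variables $w_{e_j}$ with $j\ne i$ are real, and connectedness gives $\theta_j=v_j$ throughout $\mathcal T$. Thus (3.3) applies. For $z\in\mathcal T$ with angle $\phi\in[-\pi,\pi]$, we get
$$\|\nabla f(z)\|\ge c\big(|\sigma|+\|h\|+|\sin\phi|(1+\cos\phi)\big),\qquad f(z)-f(p_{v^+})\ge c\,(\sigma^2+\|h\|^2+\phi^2).$$
These imply (3.8), because $|\sin\phi|(1+\cos\phi)\ge c\,|\phi|(\pi-|\phi|)^3$. ∎

### 3.4 From one saddle to the next

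Let $\gamma$ be the constant in Lemma 3.4(1). Choose $r\in[c,1/2]$ so small that, for every $v\ne0$,
$$\Lambda r\le\gamma/2,\qquad 4r\le\|p_v-p_{v^+}\|,\qquad |f-f(p_v)|\le\tfrac1{12}K^{-2}\ \text{ on }B(p_v,2r). \tag{3.10}$$
Since $f(p_v)\le\frac23K^{-2}$, the set $V\cap B(p_v,2r)$ is contained in $\mathcal T$.

**Lemma 3.5** (Transition). *There are $c_1,\delta_*\ge2^{-\mathrm{poly}(n)}$ with the following property. Let $v\ne0$, and suppose an iterate lies within $\delta\le\delta_*$ of $p_v$. Then the trajectory remains in $B(p_v,r)$ for a further time of at least $c_1/\delta$. Either it remains there forever, or it later comes within $e^{-c_1/\delta}$ of $p_{v^+}$.*

*Proof.* Write $p=p_v$, $p^+=p_{v^+}$ and $H=\nabla^2f(p)$. Relabel the given iterate as $x_0$. Each smallness requirement on $\delta$ below has the form $\delta\le c$.

*Waiting.* Since $0\preceq\eta H\preceq I$, Taylor's theorem gives
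$$\|x_{k+1}-p\|\le\|x_k-p\|+\eta\Lambda\|x_k-p\|^2 .$$
By induction, $\|x_k-p\|\le2\delta<r/2$ up to time $T=1/(4\Lambda\delta)$. This proves the first claim.

*Contraction.* Suppose the trajectory first leaves $B(p,r)$ at step $k_1$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. For $x\in B(p,r)$ we have $\Pi\nabla f(x-\Pi x)=0$. Consequently,
$$\Pi\nabla f(x)=\Pi(H+E)\Pi x\qquad\text{with }\|E\|\le\Lambda r\le\gamma/2 .$$
Hence $\|\Pi x_{k+1}\|\le(1-\eta\gamma/2)\|\Pi x_k\|$ for $k<k_1$. Every iterate with $k\le k_1$ and $\|x_k-p\|\ge r/2$ occurs after time $T$, and so satisfies
$$\operatorname{dist}(x_k,V)\le\epsilon:=e^{-\gamma T/2}. \tag{3.11}$$

*Loss of height.* By (3.8), (3.10) and (3.11), the iterates before $k_1$ in the annulus $r/2\le\|x-p\|\le r$ have $\|\nabla f\|\ge c$. A step starting in $B(p,r/2)$ ends in $B(p,3r/4)$. The steps starting in the annulus therefore have total length at least $r/4$. By Lemma 3.1, they decrease $f$ by at least $cr/8$.

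Let $z_0$ be the projection of $x_{k_1}$ onto $V$. It lies in $V\cap B(p,2r)\subset\mathcal T$, and
$$f(z_0)\le f(p)+\Lambda\delta^2-cr/8+\Lambda\epsilon\le f(p)-cr/16 .$$

*Arrival.* Run GD from $z_0$, with iterates $z_k$. They stay in $V$, and hence in $\mathcal T$ by Lemma 3.1. The last display keeps them at distance at least $c$ from $p$. So (3.8) gives
$$\|\nabla f(z_k)\|^2\ge c\,\|z_k-p^+\|^2\ge c\,\big(f(z_k)-f(p^+)\big).$$
Thus $f(z_k)-f(p^+)$ shrinks by a factor $1-c\eta$ per step. The second inequality in (3.8) yields $\|z_k-p^+\|\le Ce^{-c\eta k}$. By Lemma 3.1(2),
$$\|x_{k_1+k}-p^+\|\le\epsilon\, e^{\Lambda\eta k}+Ce^{-c\eta k}.$$
Take the largest $k$ with $\eta k\le\gamma T/(4\Lambda)$. The right side is then at most $Ce^{-c/\delta}$. This is at most $e^{-c_1/\delta}$ for suitable $c_1$ and $\delta_*$. ∎

**Lemma 3.6** (Entering the chain). *Let $\alpha\le2^{-\mathrm{poly}(n)}$ be small enough. If $\|x_0\|\le\alpha$ and the $\tau$-coordinate of $x_0$ is at least $\alpha^{3/2}$, then some iterate lies within $3\alpha$ of $p_{v_0}$.*

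*Proof.* See Appendix A. ∎

*Proof of Theorem 2.2.* The properties of $f$ are given by Lemma 3.4. Part 1 follows from Theorem 2.3, whose proof does not use this section.

One coordinate of a uniform point in the unit ball has density at most $\sqrt d$. So the initial point has $|\tau|\ge\alpha^{3/2}$ with probability at least $1-2\sqrt{d\alpha}$. Since $f$ is even, we may assume $\tau>0$ and apply Lemma 3.6.

Set $\delta_0=3\alpha$, $\delta_{j+1}=e^{-c_1/\delta_j}$ and $U_j=c_1/(2\delta_j)$. If $C_0$ is large enough, then $\delta_0\le\delta_*$ and $U_0\ge\max\{\alpha^{-1/2},\log(2/c_1)\}$. By induction,
$$U_{j+1}=\tfrac12c_1e^{2U_j}\ge e^{U_j}.$$
In particular the $\delta_j$ decrease, so Lemma 3.5 applies at $v_0,\dots,v_m$ in turn. Either the trajectory stays forever in one of the balls $B(p_{v_j},r)$, or it spends time at least
$$c_1/\delta_m\ge2\exp^{(m)}(\alpha^{-1/2})$$
in the last of them. By (3.1), (3.7) and (3.10), we have $f\ge K^{-2}/4$ on all these balls. Since $f(x_k)$ is nonincreasing and $K\le\mathrm{poly}(n)$, part 2 follows. ∎

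### 3.5 Upper bounds

Now let $f$ be any benign quartic. Call a number **elementary** if it is bounded by a fixed number of iterated exponentials of $S$. The letter $A$ denotes an elementary number that may change from line to line. We use three published results.

- **Number of saddles** [16]. A real algebraic set in $\mathbb R^d$ defined by cubics has at most $3\cdot5^{d-1}$ components. Saddles of the form (1.2) are isolated critical points, so $N\le5^d$.

- **Łojasiewicz exponent** [4]. Let $q=4\cdot9^{d-1}$. Near each critical point $p$ of a quartic, $\|\nabla f\|$ is at least a positive multiple of $|f-f(p)|^{1-1/q}$. In particular, $2j\le q$ in (1.2).

- **Effective constants** [19]. Quantifier elimination over the reals runs in doubly exponential time. Combined with Cauchy's root bound, this has the following consequence. Suppose a first-order formula with rational coefficients and elementary length holds for all sufficiently small values of a positive parameter. Then it holds for all values in $(0,1/A]$.

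We apply the last fact a bounded number of times, rounding each constant to a power of two. In particular, it shows that the radius of $\Omega$ and the bound $\Lambda$ can be taken elementary. Below, a *saddle* is a critical point in $\Omega$ that is not a global minimizer.

**Lemma 3.7** (Local shape). *Let $p$ be a simple degenerate saddle, and let $e$ be a unit vector in the kernel of its Hessian. For all sufficiently small $r>0$ and all $x\in B(p,r)\setminus\{p\}$, the following hold.*

1. *We have $\|\nabla f(x)\|\ge r\|x-p\|^q$.*
2. *If the component of $\nabla f(x)$ orthogonal to $e$ has norm at most $|\partial_ef(x)|$, then $\langle x-p,e\rangle\,\partial_ef(x)<0$.*

*Proof.* See Appendix A. ∎

A polynomial has finitely many critical values, and the degenerate saddles are isolated. Hence the strict saddles form a compact set. So there is $\gamma\in[1/A,1]$ with two properties: each strict saddle has an eigenvalue at most $-\gamma$, and the nonzero eigenvalues at each degenerate saddle are at least $\gamma$.

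By compactness again, we can choose $r$ with $1/A\le r\le\gamma/(16q\Lambda)$ such that Lemma 3.7 holds at every degenerate saddle and
$$\|\nabla f(x)\|\ge r\,|f(x)-f(p)|^{1-1/q}\qquad\text{for every saddle $p$ and all }x\in B(p,r). \tag{3.12}$$

**Lemma 3.8** (Lingering). *Let $Z(p,T)$ be the set of points in $\Omega$ whose trajectory remains in $B(p,r)$ up to time $T\ge1$. Then*
$$\operatorname{vol}Z(p,T)\le\begin{cases}Ae^{-T/A}&\text{if $p$ is a strict saddle,}\\ AT^{-1/(2q)}&\text{if $p$ is a degenerate saddle.}\end{cases}$$

*Proof.* Put $H=\nabla^2f(p)$ and $\mu=\Lambda r\le\gamma/(16q)$. Inside the ball, the difference of two trajectories evolves by
$$\zeta_{k+1}=(I-\eta H-\eta E_k)\zeta_k,\qquad\|E_k\|\le\mu. \tag{3.13}$$
The gradients along a single trajectory satisfy a recursion of the same form.

Suppose $U$ is a spectral subspace of $H$, with $H\preceq aI$ on $U$ and $H\succeq(a+g)I$ on $U^\perp$, where $g\ge4\mu$ and $a+g\le1$. Write $\zeta=\zeta^U+\zeta^\perp$. If $\|\zeta_k^\perp\|\le\|\zeta_k^U\|$, then
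$$\|\zeta_{k+1}^U\|\ge(1-\eta a-2\eta\mu)\|\zeta_k^U\|,\qquad\|\zeta_{k+1}^\perp\|\le(1-\eta a-\eta g+2\eta\mu)\|\zeta_k^U\|. \tag{3.14}$$
So the cone $\|\zeta^\perp\|\le\|\zeta^U\|$ is forward invariant. We bound the diameter of $Z(p,T)$ on every line parallel to a fixed vector in $U$. As $2r\le1$, Fubini's theorem turns this into the same bound on the volume.

*Strict saddles.* Divide $[-\gamma,-\gamma/2]$ into $d$ equal intervals. One of them has no eigenvalue in its interior. This gives a nonzero $U$ with $a\le-\gamma/2$ and $g=\gamma/(2d)$. By (3.14), a difference that starts in $U$ grows by a factor of at least $1+\eta\gamma/4$ per step. It cannot exceed $2r$ before time $T$, so it was at most $Ae^{-T/A}$ initially.

*Degenerate saddles.* Take $U=\mathbb Re$, $a=0$ and $g=\gamma$. Let $k$ be the first index whose time $t=\eta k$ is at least $(2/\gamma)\log T$. We may assume $t\le T/2-1$, since otherwise $T$ is elementary and the claim is trivial. Consider a trajectory starting in $Z(p,T)$, and put $u_j=\langle x_j-p,e\rangle$. We claim that
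$$|u_k|\le AT^{-1/q}. \tag{3.15}$$

Suppose first that $\nabla f(x_k)$ lies outside the cone. Then so do all earlier gradients. By (3.13), their component orthogonal to $e$ has contracted by a factor $1-\eta\gamma/2$ at each step. Thus $\|\nabla f(x_k)\|\le2\Lambda/T$, and Lemma 3.7(1) gives (3.15).

Suppose instead that $\nabla f(x_k)$ lies in the cone and $x_k\ne p$. Then so do all later gradients up to time $T$. By Lemma 3.7, $|u_j|$ increases at each such step by
$$\eta|\partial_ef(x_j)|\ge\tfrac12\eta r|u_k|^q .$$
This continues for time at least $T/2$, while $|u_j|\le r$. Hence $|u_k|^q\le4/T$, which again gives (3.15).

Now take two points of $Z(p,T)$ on a line parallel to $e$. By (3.14), the difference of their $u$-coordinates shrinks by at most a factor $e^{-4\mu t}$ up to step $k$. By (3.15), their initial distance is at most $AT^{-1/q}e^{4\mu t}\le AT^{-1/(2q)}$. ∎

**Lemma 3.9** (No return). *There are $r',\Delta\ge1/A$ with the following property. If a trajectory starts in $B(p,r')$ for a saddle $p$ and leaves $B(p,r)$, then $f$ decreases by at least $\Delta$ on the way, and the trajectory never returns to $B(p,r')$.*

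*Proof.* Put $\varphi(s)=\operatorname{sign}(s)|s|^{1/q}$ and $s_k=f(x_k)-f(p)$. If $x_k,x_{k+1}\in B(p,r)$, then Lemma 3.1 and (3.12) give
$$\varphi(s_k)-\varphi(s_{k+1})\ge\frac{s_k-s_{k+1}}{q\max(|s_k|,|s_{k+1}|)^{1-1/q}}\ge\frac r{3q}\|x_{k+1}-x_k\|.$$
Let $\lambda=r^2/(24q)$, and choose $r'\le r/6$ with $\Lambda r'<\lambda^q$. Then $|\varphi(f-f(p))|<\lambda$ on $B(p,r')$.

The last iterate before the exit is at distance at least $2r/3$ from $p$, so the path up to it has length at least $r/2$. Hence $\varphi(s_k)$ drops by at least $4\lambda$ and ends below $-3\lambda$. Both claims follow with $\Delta=\lambda^q$. ∎

*Proof of Theorem 2.3.* Choose a set $Y$ of saddles, of elementary size, such that every saddle is within $r'/2$ of $Y$. An **episode** begins when no episode is in progress and the iterate lies in $B(p,r')$ for some $p\in Y$. It ends when the trajectory leaves $B(p,r)$. By Lemma 3.9, each $p\in Y$ hosts at most one episode.

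Consider the points of $\Omega$ with $f\ge\min f+\varepsilon$ that are at distance at least $r'/2$ from all saddles. By compactness and effectivity, $\|\nabla f\|\ge1/A$ there. By Lemma 3.1, the total time spent outside episodes before reaching accuracy $\varepsilon$ is therefore elementary.

For each integer $t\ge0$, the iterate $x_{\lceil t/\eta\rceil}$ has density at most $Ae^{At}$. Put $T_p(t)=A'(t+1)$ for strict saddles and $T_p(t)=e^{A'(t+1)}$ for degenerate ones. By Lemma 3.8, there is an elementary $A'$ such that
$$\mathbb P\big[x_{\lceil t/\eta\rceil}\in Z(p,T_p(t))\big]\le\frac{\delta\,2^{-t-1}}{|Y|}\qquad\text{for all }p\in Y,\ t\ge0 .$$
With probability at least $1-\delta$, none of these events occurs. An episode beginning at time $t$ then ends by time $A(t+1)$ if its saddle is strict, and by time $e^{A(t+1)}$ if its saddle is degenerate.

There are at most $|Y|$ episodes of the first kind and at most $N$ of the second. Since $A^{|Y|}$ is elementary, accuracy $\varepsilon$ is reached by time $t_N$, where $t_0=A$ and $t_{j+1}=e^{At_j}$. The numbers $2At_j$ satisfy $2At_{j+1}\le e^{2At_j}$. Hence $t_N\le\exp^{(N)}(2A^2)$, as required. ∎

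*Proof of Theorem 2.4.* Take $\varrho=\min\{\alpha,\Delta/(2\Lambda)\}$. Conditionally on the earlier rounds, each round starts from a density bounded by $1/\operatorname{vol}B(0,\varrho)$, which is elementary.

Unless a round reaches accuracy $\varepsilon$, it begins an episode within elementary time. As in the preceding proof, this first episode ends by an elementary time $T$, except with probability $\delta\Delta/(5\Lambda)$. The round then decreases $f$ by at least $\Delta$. The next perturbation increases $f$ by at most $\Delta/2$, so the iterate remains in $\Omega$. There can be at most $4\Lambda/\Delta$ such rounds, and a union bound finishes the proof. ∎

## 4 Summary and Discussion

The absence of spurious local minima, even combined with almost sure convergence, gives no elementary bound on the running time of gradient descent. This is already the case for rank-one matrix sensing. On benign quartics the worst case is a tower of height $2^{\Theta(d)}$, and either strictness of the saddles or occasional perturbation reduces the height to a constant.

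Our instance is tuned so that its saddles are exactly degenerate, and we make no claim about typical data. Several questions remain.

1. Does an upper bound of the same order hold for saddles with several flat directions, whenever GD converges almost surely?
2. Can the lower bound be attained with noiseless rank-one measurements, as in phase retrieval?
3. Does the tower persist for momentum methods, and which deterministic adaptive step sizes avoid it?

## A Appendix

*Proof of Lemma 3.1.* Let $g=\nabla f(x)\ne0$. As long as the segment $x-tg$ stays in $\Omega$, Taylor's theorem gives
$$f(x-tg)\le f(x)-t(1-tL/2)\|g\|^2 .$$
The function $f$ initially decreases along the segment, and this inequality prevents it from returning to the value $f(x)$ for $t\le\eta$. This proves part 1.

Part 2 follows because $\nabla f$ is $L$-Lipschitz on the convex hull of $\Omega$. In particular, $\Psi$ is injective on $\Omega$. Its Jacobian determinant is at least $(1-\eta L)^d\ge e^{-2dL\eta}$, which gives part 3. ∎

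*Proof of Lemma 3.6.* Write $x_k=(\tau_k,y_k)$, $\tau_*=\tau_{v_0}\in[1/2,1]$ and $H=\nabla^2G(w^0)\succeq0$. Since $\nabla G(w^0)=0$, expanding (3.6) gives, on $\Omega$,
$$\|\nabla_yf-\tau^2Hy\|\le C\|y\|^2,\qquad\big|\partial_\tau f+4\tau(1-\tau^2/\tau_*^2)\big|\le C\|y\|^2 .$$

The matrix $\tau^2H$ differs by at most $C\|y\|$ from the $y$-block of $\nabla^2f$. So $0\preceq\eta\tau_k^2H\preceq I$ while $\|y_k\|\le2\alpha$. It follows that $\|y_{k+1}\|\le\|y_k\|+\eta C\|y_k\|^2$. Hence $\|y_k\|\le2\alpha$ up to time $c/\alpha$.

For $\alpha^{3/2}\le\tau\le\tau_*-\alpha$, the drift $4\tau(1-\tau^2/\tau_*^2)$ lies between $4\tau(\tau_*-\tau)$ and $8(\tau_*-\tau)$. It is at least $\alpha^{3/2}$, so it exceeds twice the error term for small $\alpha$. Therefore
$$2\eta\tau_k(\tau_*-\tau_k)\le\tau_{k+1}-\tau_k\le12\eta(\tau_*-\tau_k).$$
Since $\partial_\tau^2f(p_{v_0})=8$, admissibility gives $\eta\le1/16$, and these steps do not overshoot $\tau_*$. By the left inequality, $\tau_k$ grows geometrically until it reaches $\tau_*/2$, after which $\tau_*-\tau_k$ decays geometrically.

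So $\tau_k$ enters $[\tau_*-\alpha,\tau_*]$ within a constant multiple of $\log(1/\alpha)$ time, which is less than $c/\alpha$. At that moment $\|x_k-p_{v_0}\|\le3\alpha$. ∎

*Proof of Lemma 3.7.* Regard the coordinates in (1.2) as functions of $x$. Then
$$\nabla f=-2j\,u^{2j-1}\nabla u+2\sum_is_i\nabla s_i .$$
The gradients $\nabla u,\nabla s_i$ form a basis near $p$. So $\|\nabla f\|$ is comparable to $|u|^{2j-1}+\|s\|$. Since $2j\le q$, part 1 follows.

The Hessian at $p$ is $2\sum_i\nabla s_i\nabla s_i^\top$. Hence the vectors $\nabla s_i(p)$ form a basis of $e^\perp$. After changing the sign of $u$ if necessary, we may assume $a:=\partial_eu(p)>0$.

As $x\to p$, we have $|\partial_ef|=O(|u|^{2j-1})+o(\|s\|)$. The component of $\nabla f$ orthogonal to $e$ has norm at least a constant times $\|s\|$, minus $O(|u|^{2j-1})$. The hypothesis of part 2 therefore forces $\|s\|=O(|u|^{2j-1})$, and in particular $u\ne0$. It follows that
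$$\partial_ef=-2j\,u^{2j-1}(a+o(1)),\qquad\langle x-p,e\rangle=u\,(1/a+o(1)).$$
These two quantities have opposite signs for $x$ close to $p$. ∎
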